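# VANISHING VISCOSITY FOR THE MAYER PROBLEM WITH MEASURABLE TERMINAL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plaskacz and Quincampoix attached a generalized solution of the Hamilton–Jacobi equation to Mayer's problem with an arbitrary bounded terminal cost. We ask whether this solution is a vanishing viscosity limit. For Lipschitz dynamics and every bounded measurable cost $g$, we prove that the viscous approximations converge almost everywhere at each fixed time. The limit is the generalized solution whose datum is the approximate upper limit of $g$. No controllability is assumed. The result extends to penalized state constraints $\kappa\le r$, with $\kappa$ Lipschitz, for all but countably many $r$. Examples show that it fails for log-Lipschitz dynamics, for a Hamiltonian that is neither convex nor concave, and for the numerical viscosity of an upwind scheme.

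## 1. Introduction

Consider the control system

$$x'(s)=f(x(s),\alpha(s)),\qquad \alpha(s)\in A,\qquad x(t)=x, \tag{1}$$

and the value function

$$V_g(t,x)=\inf_\alpha\Big\{\int_t^T\ell(x(s),\alpha(s))\,ds+g(x(T))\Big\}. \tag{2}$$

Mayer's problem is the case $\ell=0$. The associated equation is

$$\frac{\partial u}{\partial t}+H(x,Du)=0,\qquad u(T,\cdot)=g, \tag{3}$$

where $H(x,p)=\inf_{a\in A}\{\langle f(x,a),p\rangle+\ell(x,a)\}$.

Plaskacz and Quincampoix [14, Theorem 3] treated Mayer's problem for Lipschitz differential inclusions with compact convex values. They proved that, for *every* bounded $g$, the function $V_g$ is both the supremum of the upper semicontinuous subsolutions of (3) and the infimum of its lower semicontinuous supersolutions. This generalized solution goes beyond the semicontinuous solutions of [4] and [12], and it may be nowhere continuous [14, Example 1].

It is natural to ask whether such a solution can be obtained by letting $\varepsilon\to0$ in

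$$\frac{\partial u^\varepsilon}{\partial t}+H(x,Du^\varepsilon)+\varepsilon\Delta u^\varepsilon=0,\qquad u^\varepsilon(T,\cdot)=g. \tag{4}$$

Problem (4) makes sense for bounded measurable $g$, but it ignores null sets, which $V_g$ does not. If $x'\in[-1,1]$ and $g$ is the characteristic function of the irrationals, then $V_g=0$ and $u^\varepsilon=1$ for $t<T$. The question is therefore whether $u^\varepsilon$ always converges, and whether its limit is the generalized solution for some representative of $g$.

For continuous data, convergence is classical (see [7], [11]). The half-relaxed limits of Barles and Perthame [2] confine the limit points of $u^\varepsilon$ between the value functions of the two semicontinuous envelopes of $g$. This gives no information when $g$ is the characteristic function of a set which, like its complement, has positive measure in every ball. Rough data can be handled when there is no control, by the theory of DiPerna and Lions [9], and when $H=-|p|^2$, by the Hopf–Cole formula. Hamilton–Jacobi equations with data defined up to null sets have been studied by Chen and Su [6], by Bertsch, Smarrazzo, Terracina and Tesei [5] in one dimension, and by Denk, Kupper and Nendel [8] through semigroup envelopes on $L^p$. We know of no convergence theorem for (4) that covers general control systems and all bounded measurable data.

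We prove that

$$u^\varepsilon(t,\cdot)\to V_{\overline g}(t,\cdot)\quad\text{almost everywhere, for every } t<T,$$

where $\overline g$ is the approximate upper limit of $g$. Among the value functions of all representatives of $g$, this one is almost everywhere the largest.

The difficulty is that a controller who observes the noise can concentrate the final state on sets much thinner than $\sqrt\varepsilon$, and can choose where to do so. We therefore follow the final state backwards, with the same control and without noise. The point obtained in this way has a Gaussian density bound at scale $\sqrt\varepsilon$, whatever the control (Lemma 4).

The following assumption is in force except in the final examples.

**(H)** The set $A\subset\mathbb R^m$ is closed and nonempty. The maps $f:\mathbb R^n\times A\to\mathbb R^n$ and $\ell:\mathbb R^n\times A\to[0,\infty)$ are continuous and $L$-Lipschitz in $x$, with $L>0$ independent of $a$. The cost $\ell$ is bounded when $a$ stays in a bounded set. The function $g$ is Borel and $|g|\le M$.

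Controls are bounded measurable functions with values in $A$. The inclusions of [14] have the form (1) with $A$ a ball, by the Lipschitz parametrization theorem [1, Chapter 9]. Unbounded sets $A$ allow superlinear Hamiltonians, coercive or not.

## 2. The problem without constraints

Fix $t\in[0,T)$ and put $\tau=T-t$. For use in Section 3, we allow the cost in (2) to contain a further term $\Lambda(x(\cdot))$, where $\Lambda$ is bounded and Lipschitz on $C([t,T];\mathbb R^n)$.

### 2.1. Approximate limits and basic facts

We write $G_\gamma$ for the centered Gaussian density with covariance $\gamma I$.

A *random control* is a progressively measurable process $\alpha$ with values in a bounded subset of $A$, on some filtered probability space carrying a Brownian motion $W$. It determines

$$X_s=x+\int_t^sf(X_r,\alpha_r)\,dr+N_s,\qquad N_s=\sqrt{2\varepsilon}\,(W_s-W_t). \tag{5}$$

We define

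$$u^\varepsilon(t,x)=\inf_\alpha I^\varepsilon(\alpha),\qquad I^\varepsilon(\alpha)=\mathbb E\Big[\int_t^T\ell(X_s,\alpha_s)\,ds+\Lambda(X)+g(X_T)\Big]. \tag{6}$$

By Girsanov's theorem, the relative entropy of the law of $X$ with respect to that of $x+N$ is at most $(4\varepsilon)^{-1}\mathbb E\int_t^T|f(X_s,\alpha_s)|^2ds$, which is finite. In particular $X_T$ has a density.

Let us recall the link with (4) when $\Lambda=0$. If $A$ is compact and $g$ is continuous, then $u^\varepsilon$ is the unique bounded classical solution of (4); see [11, Chapter IV]. For compact $A$, the entropy bound is $O(\tau/\varepsilon)$, uniformly in $\alpha$ and locally uniformly in $x$. Hence $u^\varepsilon$ is stable under bounded almost everywhere convergence of $g$, and $u^\varepsilon(t,\cdot)-g*G_{2\varepsilon\tau}\to0$ locally uniformly as $t\to T$. With interior parabolic estimates, this extends the characterization to Borel $g$, the terminal condition being taken in $L^1_{\rm loc}$. For unbounded $A$, the function $u^\varepsilon$ is the decreasing limit of the solutions for truncated control sets. Our convergence proofs use only (6).

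**Definition 1.** The approximate upper limit of a bounded measurable function $w$ is

$$\overline w(x)=\inf\{c:\ \{w>c\}\text{ has Lebesgue density }0\text{ at }x\}.$$

The approximate lower limit is $\underline w=-\overline{(-w)}$.

These functions are Borel. They satisfy $\underline w\le\overline w$ everywhere and $\underline w=w=\overline w$ almost everywhere [10]. If $w_1\le w_2$ almost everywhere, then $\underline{w_1}\le\underline{w_2}$ and $\overline{w_1}\le\overline{w_2}$ everywhere.

For a deterministic control $\alpha$, let $\varphi_s^\alpha(y)$ be the solution of (1) starting from $y$ at time $t$. Let $J_g^\alpha(y)$ be its total cost, so that $V_g(t,\cdot)=\inf_\alpha J_g^\alpha$.

The map $\varphi_s^\alpha$ is a homeomorphism of $\mathbb R^n$, and both it and its inverse are $e^{L\tau}$-Lipschitz. It therefore preserves null sets and points of density zero. Since $J_g^\alpha-g\circ\varphi_T^\alpha$ is continuous,

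$$\overline{J_g^\alpha}=J_{\overline g}^\alpha,\qquad \underline{J_g^\alpha}=J_{\underline g}^\alpha. \tag{7}$$

**Lemma 2.** *The function $V=V_{\overline g}(t,\cdot)$ is bounded and Lebesgue measurable, and $\underline V\le V$ everywhere. If $h$ is bounded and $h=g$ almost everywhere, then $V_h(t,\cdot)\le V$ almost everywhere. If moreover $h\ge\underline g$ everywhere, then $V_h(t,\cdot)=V$ almost everywhere.*

*Proof.* Boundedness follows from (H). As in the construction of envelopes on $L^p$ (cf. [8]), we use the essential infimum $w$ of the family $(J_g^\alpha)$. Thus $w=\inf_kJ_g^{\alpha_k}$ for some sequence of controls, and for each $\alpha$ we have $w\le J_g^\alpha$ almost everywhere.

By (7), $\underline w\le J_{\underline g}^\alpha$ holds at every point. We may therefore take the infimum over all controls, which gives

$$\underline w\le V_{\underline g}(t,\cdot)\quad\text{everywhere.}$$

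On the other hand, if $h=g$ almost everywhere, then

$$V_h(t,\cdot)\le\inf_kJ_h^{\alpha_k}=w\quad\text{almost everywhere.}$$

Taking $h=\overline g$ shows that $V=w$ almost everywhere, so $\underline V=\underline w$. All the assertions now follow from the two displayed inequalities. □

### 2.2. The vanishing viscosity limit

**Theorem 3.** *Assume* (H), *fix $t<T$, and put $V=V_{\overline g}(t,\cdot)$. For every $x\in\mathbb R^n$,*

$$\underline V(x)\le\liminf_{\varepsilon\to0}u^\varepsilon(t,x)\le\limsup_{\varepsilon\to0}u^\varepsilon(t,x)\le V(x). \tag{8}$$

*Hence $u^\varepsilon(t,\cdot)\to V$ at every point of approximate continuity of $V$. In particular, the convergence holds almost everywhere and in $L^p_{\rm loc}$ for $1\le p<\infty$.*

In the setting of [14], the limit is thus the generalized solution with datum $\overline g$. By Lemma 2, it agrees almost everywhere with $V_g(t,\cdot)$ itself whenever $g\ge\underline g$ everywhere.

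Given a random control, let $\varphi_s$ be the flow of its realization $\alpha(\cdot,\omega)$, and set

$$Y=\varphi_T^{-1}(X_T).$$

The proof of the theorem rests on the next estimate. Bounding a density by comparison with an extremal drift is a known device (see [15]). Here we apply it to the difference between $X$ and each trajectory of the random flow.

**Lemma 4.** *For every random control and every Borel set $B$,*

$$\mathbb P(Y\in B)\le e^{2nL\tau}\int_BG_{\gamma_0}(x-y)\,dy,\qquad \gamma_0=\varepsilon\,\frac{e^{2L\tau}-1}{L}. \tag{9}$$

*Proof.* Fix $\delta>0$. Let $\gamma(\cdot)$ solve $\gamma'=-2\varepsilon-2L\gamma$ with $\gamma(T)=\delta$, so that $\gamma(t)=\gamma_0+\delta e^{2L\tau}$. Put

$$\Gamma(s,z)=e^{nL(T-s)}G_{\gamma(s)}(z).$$

The Gaussian density satisfies

$$\partial_\gamma G_\gamma=\tfrac12\Delta G_\gamma,\qquad \gamma\Delta G_\gamma=\Big(\frac{|z|^2}{\gamma}-n\Big)G_\gamma,\qquad |DG_\gamma|=\frac{|z|}{\gamma}G_\gamma .$$

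It follows that

$$\partial_s\Gamma+\varepsilon\Delta\Gamma+L|z|\,|D\Gamma|=0. \tag{10}$$

For a deterministic point $y$, the process $Z_s=X_s-\varphi_s(y)$ is adapted and satisfies

$$dZ_s=\beta_s\,ds+dN_s,\qquad |\beta_s|\le L|Z_s|,\qquad Z_t=x-y. \tag{11}$$

By Itô's formula and (10), $\Gamma(s,Z_s)$ is a supermartingale. Therefore

$$\mathbb E\,G_\delta(X_T-\varphi_T(y))\le e^{nL\tau}G_{\gamma(t)}(x-y). \tag{12}$$

Suppose that $B$ is open. Since $\varphi_T$ is $e^{L\tau}$-Lipschitz,

$$\int_BG_\delta(X_T-\varphi_T(y))\,dy\ge e^{-nL\tau}\int_{\varphi_T(B)}G_\delta(X_T-\xi)\,d\xi .$$

On the event $\{Y\in B\}$, the open set $\varphi_T(B)$ contains $X_T$, so the last integral tends to $1$ as $\delta\to0$. Integrating (12) over $B$ and using Fatou's lemma gives (9) for open sets. Outer regularity gives it for Borel sets. □

*Proof of Theorem 3.* If $B$ has density zero at $x$, then $\int_BG_\gamma(x-y)\,dy\to0$ as $\gamma\to0$. Lemma 4 thus yields

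$$\lim_{\varepsilon\to0}\,\sup_\alpha\,\mathbb P(Y\in B)=0\quad\text{for every Borel set $B$ of density $0$ at $x$.} \tag{13}$$

*Step 1. Removing the noise from the cost.* Relation (11) holds path by path for all $y$ simultaneously. Gronwall's lemma, applied backwards from $T$, gives

$$|X_s-\varphi_s(y)|\le e^{L\tau}\Big(|X_T-\varphi_T(y)|+\max_{s\le r\le T}|N_T-N_r|\Big). \tag{14}$$

Taking $y=Y$ we obtain $\mathbb E\max_s|X_s-\varphi_s(Y)|\le C\sqrt\varepsilon$. Since $X_T$ has a density,

$$g(X_T)=\overline g(X_T)=\overline g(\varphi_T(Y))\quad\text{almost surely.}$$

The other terms of the cost are Lipschitz in the path. Hence

$$\big|I^\varepsilon(\alpha)-\mathbb E\,J_{\overline g}^\alpha(Y)\big|\le C\sqrt\varepsilon, \tag{15}$$

with $C$ independent of $\alpha$ and $\varepsilon$.

*Step 2. The upper bound.* Fix a deterministic control $\alpha$ and a number $c>J_{\overline g}^\alpha(x)$. The function $J_{\overline g}^\alpha$ is bounded and equals $J_g^\alpha$ almost everywhere. By (7), the set $\{J_{\overline g}^\alpha>c\}$ has density zero at $x$. From (13) and (15),

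$$\limsup_{\varepsilon\to0}u^\varepsilon(t,x)\le\limsup_{\varepsilon\to0}\mathbb E\,J_{\overline g}^\alpha(Y)\le c.$$

Taking the infimum over $c$ and $\alpha$ proves the last inequality in (8).

*Step 3. The lower bound.* Each realization of a random control is a deterministic control. By Lemma 2,

$$J_{\overline g}^\alpha(Y)\ge V(Y)\ge\underline V(Y).$$

Let $c<\underline V(x)$. The Borel set $B=\{\underline V<c\}$ differs from $\{V<c\}$ by a null set, so it has density zero at $x$. By (15),

$$u^\varepsilon(t,x)\ge c-\big(|c|+\sup|V|\big)\sup_\alpha\mathbb P(Y\in B)-C\sqrt\varepsilon .$$

Now (13) proves the first inequality in (8).

Finally, $\underline V=V$ almost everywhere and the functions $u^\varepsilon$ are uniformly bounded. This gives the remaining assertions. □

### 2.3. Other regularizations

Steps 2 and 3 use only (13) and (15). This allows us to show that the limit is not tied to the Laplacian.

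**Proposition 5.** *Assume* (H). *Let $\rho$ be a bounded probability density supported in the unit ball, and put $\rho_\delta=\delta^{-n}\rho(\cdot/\delta)$. The conclusions of Theorem 3 hold for $V_{g*\rho_\delta}(t,\cdot)$ as $\delta\to0$.*

*Proof.* Let $\zeta$ be a random vector with density $\rho$. For a deterministic control $\alpha$, set

$$Y=(\varphi_T^\alpha)^{-1}\big(\varphi_T^\alpha(x)-\delta\zeta\big).$$

Then $|Y-x|\le e^{L\tau}\delta$, and $Y$ has a density bounded by $e^{nL\tau}\delta^{-n}\sup\rho$. This gives (13) as $\delta\to0$.

Moreover $(g*\rho_\delta)(\varphi_T^\alpha(x))=\mathbb E\,\overline g(\varphi_T^\alpha(Y))$, so

$$|J_{g*\rho_\delta}^\alpha(x)-\mathbb E\,J_{\overline g}^\alpha(Y)|\le C\delta .$$

This replaces (15), and Steps 2 and 3 apply. □

Next we replace $\varepsilon\Delta u$ by $\varepsilon\operatorname{tr}(S(x)D^2u)$, where $S=\sigma\sigma^{\mathsf T}$. This amounts to taking $N_s=\sqrt{2\varepsilon}\int_t^s\sigma(X_r)\,dW_r$ in (5).

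**Proposition 6.** *Assume* (H) *with $A$ compact. Let $\sigma$ be a bounded Lipschitz field of $n\times n$ matrices with bounded inverse. Then the conclusions of Theorem 3 hold, with the same limit.*

*Proof.* The variable $X_T$ still has a density, by Girsanov's theorem and the existence of a fundamental solution for the driftless equation [13, Chapter 1]. Step 1 is therefore unchanged, and it remains to prove (13). Since $\mathbb E|Y-x|\le C\sqrt\varepsilon$, we need only consider subsets of the open unit ball about $x$. Constants below may depend on $(t,x)$, but not on $\alpha$, $\varepsilon$, $\delta$ or $y$.

Fix $y$ in this ball and let $Z$ be as in (11). As $A$ is compact, the adapted process $S_s=S(\varphi_s(y))$ is $C$-Lipschitz in $s$. For constants $c_1,c_2>0$ to be chosen, put

$$\gamma=\delta+2\varepsilon(T-s),\qquad \theta=e^{-c_1(T-s)^{1/4}},\qquad \mu=c_2(T-s)^{1/4},$$

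$$q=\gamma^{-1}\langle S_s^{-1}Z_s,Z_s\rangle,\qquad \Gamma_s=\gamma^{-n/2}e^{\mu-\theta q/2}.$$

We have $|S(X_s)-S_s|\le C|Z_s|$ and $0<\theta\le1$. By Itô's formula, the drift of $\Gamma_s$, divided by $\Gamma_s$, is at most

$$\frac{n\varepsilon(1-\theta)}{\gamma}+\frac{\varepsilon(\theta^2-\theta)q}{\gamma}+\mu'-\frac{\theta'q}{2}+C\theta q+C\frac{\varepsilon|Z_s|}{\gamma}(1+\theta q).$$

The second term is nonpositive. As long as $|Z_s|<(\gamma/\varepsilon)^{1/4}$, we have $\varepsilon|Z_s|/\gamma\le(T-s)^{-3/4}$, and the whole expression is at most

$$(T-s)^{-3/4}\Big[\Big(C-\frac{c_1}{8}\Big)\theta q+nc_1+C-\frac{c_2}{4}\Big].$$

Here $C$ does not depend on $c_1,c_2$. Choose $c_1$ and then $c_2$ so that the bracket is nonpositive. Then $\Gamma$, stopped at the first time when $|Z_s|\ge(\gamma/\varepsilon)^{1/4}$, is a nonnegative supermartingale.

Consider the event

$$\Omega_\varepsilon=\big\{e^{L\tau}|N_T-N_s|\le\tfrac12(T-s)^{1/4}\ \text{ for all } s\in[t,T]\big\}.$$

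By the Burkholder inequalities and Kolmogorov's criterion, the $C^{1/4}$ norm of $N/\sqrt\varepsilon$ has bounded expectation. Thus $\mathbb P(\Omega_\varepsilon)\to1$ uniformly in $\alpha$.

Take $\delta\le\varepsilon$ so small that $e^{L\tau}\sqrt\delta<\frac12(\delta/\varepsilon)^{1/4}$. On $\Omega_\varepsilon\cap\{|Z_T|\le\sqrt\delta\}$, inequality (14) shows that no stopping occurs. On this event we also have $\Gamma_T\ge\delta^{-n/2}/C$. Consequently

$$\delta^{-n/2}\,\mathbb P\big(\Omega_\varepsilon\cap\{|X_T-\varphi_T(y)|\le\sqrt\delta\}\big)\le C\,\Gamma_t\le C\varepsilon^{-n/2}e^{-|x-y|^2/(C\varepsilon)}.$$

The inequality $|X_T-\varphi_T(y)|\le\sqrt\delta$ holds whenever $|y-Y|\le e^{-L\tau}\sqrt\delta$. We integrate over an open subset $B$ of the ball and let $\delta\to0$. Fatou's lemma gives

$$\mathbb P(\Omega_\varepsilon\cap\{Y\in B\})\le C\varepsilon^{-n/2}\int_Be^{-|x-y|^2/(C\varepsilon)}\,dy .$$

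This extends to Borel subsets by outer regularity, and (13) follows. □

## 3. The problem with state constraints

In [14, Proposition 7], a state constraint is enforced by charging a fixed penalty to every trajectory that violates it. We now add the noise (5) to this construction.

Let $\kappa:\mathbb R^n\to\mathbb R$ be Lipschitz, for instance the distance to an arbitrary closed set. Put $K_r=\{\kappa\le r\}$. Denote by $U_r$ and $u_r^\varepsilon$ the functions $V_{\overline g}(t,\cdot)$ and $u^\varepsilon(t,\cdot)$ obtained when $\Lambda$ is replaced by the discontinuous penalty

$$(2M+1)\,\chi_{(r,\infty)}\Big(\max_{t\le s\le T}\kappa(x(s))\Big).$$

If $\ell=0$, then $U_r(x)$ is the infimum of $\overline g(x(T))$ over the trajectories that stay in $K_r$, provided there is one. Otherwise $U_r(x)>M$.

**Proposition 7.** *Assume* (H) *and fix $t<T$. For all but countably many $r\in\mathbb R$, we have $u_r^\varepsilon\to U_r$ almost everywhere as $\varepsilon\to0$.*

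*Proof.* For rational $p<q$, replace $\chi_{(r,\infty)}$ by the function which is $0$ on $(-\infty,p]$, is $1$ on $[q,\infty)$, and is affine on $[p,q]$. The resulting penalty is bounded and Lipschitz, so Theorem 3 applies to it. Let $V^{p,q}$ be the corresponding value function $V_{\overline g}(t,\cdot)$. It is measurable and satisfies $U_q\le V^{p,q}\le U_p$.

Define the measurable functions

$$U_{r+}=\sup_{r<p<q}V^{p,q},\qquad U_{r-}=\inf_{p<q<r}V^{p,q}.$$

Comparing the penalties gives $U_{r+}\le U_r\le U_{r-}$. By Theorem 3 it also gives

$$U_{r+}\le\liminf_{\varepsilon\to0}u_r^\varepsilon\le\limsup_{\varepsilon\to0}u_r^\varepsilon\le U_{r-}\quad\text{almost everywhere.}$$

If $r<r'$, then $U_{r'-}\le U_{r+}$. The open intervals

$$\Big(\int U_{r+}G_1\,dx,\ \int U_{r-}G_1\,dx\Big),\qquad r\in\mathbb R,$$

are therefore pairwise disjoint, and only countably many are nonempty. For every other $r$, we have $U_{r+}=U_{r-}$ almost everywhere. □

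**Remarks.** Exceptional levels do occur. Take $n=1$, $f=0$, $\ell=0$, $g=0$, and let $\kappa$ be the distance to a Cantor set $K$ of positive measure. Then $U_0=0$ on $K$. However, $u_0^\varepsilon=2M+1$, because Brownian motion leaves $K$ at once.

Convergence at every point cannot be expected in Theorem 3, since it already fails for the heat equation.

**Example 1.** *Lipschitz continuity cannot be replaced by the Osgood condition.* Let $\omega$ be a concave modulus such that $\omega(r)/r\to\infty$ as $r\to0$ and $\int_0dr/\omega(r)=\infty$. One may take $\omega(r)=r|\log r|$ near $0$.

The numbers $d_k$, $k\ge1$, will be reciprocals of large integers. Put $l_k=8^{-k}d_k$ and

$$E=\{x\in\mathbb R:\ \operatorname{dist}(x,d_k\mathbb Z)\ge2l_k\text{ for all }k\}.$$

Then $|E\cap[0,1]|\ge3/7$. Consider the Mayer problem

$$|x'|\le\omega(\operatorname{dist}(x,E)),\qquad g=\chi_E .$$

By the Osgood condition, trajectories starting in $E$ are constant. Hence $V_h(t,\cdot)=1$ almost everywhere on $E$, for every representative $h$ of $g$.

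Take $\varepsilon_k=kd_k^2$ and use the following feedback. Apply no drift until $X$ hits a point $z\in d_k\mathbb Z$. The expected waiting time is at most $d_k^2/(8\varepsilon_k)=1/(8k)$. Then apply the drift $-m_k(X-z)$, where $m_k=\omega(l_k)/l_k$, as long as $|X-z|\le l_k$. This drift is admissible.

During the second phase, $(X-z)/l_k$ is an Ornstein–Uhlenbeck process started at $0$, with rate $m_k$ and noise coefficient $8^k\sqrt{2k}$. For fixed $k$, such a process tends to $0$ in probability, uniformly on $[0,T]$, as its rate tends to infinity. We can thus choose $d_k$ so small that it leaves $[-1,1]$ with probability less than $1/k$. It follows that

$$0\le u^{\varepsilon_k}(t,x)\le\frac1k+\frac1{8k(T-t)}\longrightarrow0 .$$

So $u^\varepsilon(t,\cdot)$ does not converge almost everywhere to $V_h(t,\cdot)$ for any representative $h$.

**Example 2.** *Without concavity or convexity there may be no limit.* Consider

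$$u_t+|u_{x_1}|-|u_{x_2}|+\varepsilon\Delta u=0,\qquad u(T,\cdot)=g.$$

Let $g$ range over the $\mathbb Z^2$-periodic measurable functions with values in $[0,1]$. They form a complete space for the $L^1$ distance. Fix $t<T$. The difference of two solutions solves a linear parabolic equation with bounded drift. For fixed $\varepsilon$, the map $g\mapsto u^\varepsilon(t,\cdot)$ is therefore monotone, and continuous from $L^1$ to $L^\infty$. Hence the sets

$$\mathcal O_k=\{g:\ \min u^\varepsilon(t,\cdot)>1-1/k\text{ for some }\varepsilon<1/k\}$$

are open.

They are also dense. Choose an integer $j>1/\tau$, and change a given $g$ to $1$ on thin strips around the lines $x_1\in j^{-1}\mathbb Z$. The new datum lies above a nonnegative continuous periodic function $h(x_1)$ equal to $1$ on $j^{-1}\mathbb Z$. The solutions with datum $h$ do not depend on $x_2$, and they converge uniformly to $\max_{|y-x_1|\le\tau}h(y)=1$.

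The symmetric argument applies with the value $0$ on horizontal strips. By Baire's theorem, a generic $g$ satisfies

$$\liminf_{\varepsilon\to0}u^\varepsilon(t,x)=0,\qquad \limsup_{\varepsilon\to0}u^\varepsilon(t,x)=1\qquad\text{for every }x.$$

**Example 3.** *Monotonicity and consistency are not enough.* For continuous data, stable, monotone and consistent approximations all have the same limit [3]. For measurable data this is false.

Let $x'=\alpha\,(1,1)$ with $\alpha\in[0,1]$, and let $\ell=0$. The upwind scheme on $h\mathbb Z^2$, with time step $h/2$, is

$$v^{j+1}(x)=\min\Big\{v^j(x),\ \frac{v^j(x+he_1)+v^j(x+he_2)}2\Big\}.$$

Let $v^0$ consist of the averages of $g$ over the cells centered at the grid points. Take $g(x)=\chi_E(x_1-x_2)$, where now

$$E=\{z:\ \operatorname{dist}(z,4^{-k}\mathbb Z)\ge8^{-k}\text{ for all }k\ge3\},\qquad |E\cap[0,1]|\ge\tfrac12 .$$

Since $\overline g$ is constant along trajectories, Theorem 3 gives $u^\varepsilon(t,\cdot)\to g$ almost everywhere.

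The function $v^j$ depends only on $x_1-x_2$. It is the value of an optimal stopping problem, with cost $v^0$ and horizon $j$, for the simple random walk on $h\mathbb Z$. For small $h$, choose $k$ with $2h<8^{-k}\le16h$. Then $v^0$ vanishes at a site nearest to each point of $4^{-k}\mathbb Z$, so its zeros are $O(h^{-1/3})$ sites apart. The walk reaches one of them in $O(h^{-2/3})$ steps on average.

For $j=\lfloor2\tau/h\rfloor$, Markov's inequality gives $0\le v^j\le Ch^{1/3}$. The scheme thus converges uniformly to $0$, which is not the vanishing viscosity limit.
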